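# The Query Complexity of Extracting Greedy Decision Trees from Blackbox Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree extracted from a blackbox model should reflect the model and not the random inputs used to probe it. Bastani, Kim and Bastani (2017) proved that their extraction algorithm converges to the exact greedy tree, but gave no rate and no stopping rule. Under the same hypotheses, we give an explicit sample size for their algorithm, and a faster algorithm that certifies its own output. We also prove matching lower bounds. Suppose the Gini gain falls off like $|t-t^*|^{1+\alpha}$, $\alpha>0$, around each optimal threshold of a tree of depth $D$ on $d$ features. Then the minimax number of queries for error $\epsilon$ and confidence $1-\delta$ is $\Theta(\log d+\epsilon^{-2\beta}\log(1/\delta))$, where $\beta=\max\{\alpha,\alpha^D\}$. For the original algorithm the exponent is exactly $(2+1/\alpha)\beta$. Thus at quadratic maxima the cost drops from $\epsilon^{-3}$ to the optimal $\epsilon^{-2}$ at every depth, while at flatter maxima every algorithm has an exponent that is exponential in the depth.

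## 1 Introduction

One way to inspect a complex classifier is to query it and fit a small decision tree to the answers. An analyst then reads the features and thresholds of the tree as statements about the classifier. This is justified only if they would not change with more queries.

Bastani, Kim and Bastani (2017) formalized this requirement through the *exact greedy decision tree* $T^*$, which Gini splitting would build from unlimited data. Their algorithm draws $n$ fresh inputs in the cell of each node. Their main theorem says that if the input density is regular and there are no ties, then for some $n$ the result agrees with $T^*$ on all but an $\epsilon$ fraction of inputs, with probability $1-\delta$. It does not say how large $n$ is, how a user could recognize a sufficient $n$, or whether other queries would do better.

We answer these three questions. The difficulty is that an error in one threshold changes the optimization problem at every node below it. We show that the cost of extraction is governed by the $D$-fold composition of a single function $\psi$, which measures how sharply the gain peaks. Such a function exists whenever there are no ties, so our upper bounds need no new hypothesis. Our algorithm keeps a confidence interval for each threshold, and a node that needs more precision first requests it from its ancestors. The algorithm does not know $\psi$ and stops by itself. Our lower bound shows that the composition is unavoidable, even for algorithms that query a deterministic blackbox at arbitrary points.

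**Related work.** Tree extraction by queries goes back to Craven and Shavlik (1995). Domingos and Hulten (2000) compare a sampled tree with its infinite-data limit for discrete features, and Amoukou et al. (2026) give anytime-valid split tests for online trees. Zhou, Zhou and Hooker (2018) stabilize extracted trees using asymptotic tests over a finite list of candidate splits.

For continuous thresholds, Bühlmann and Yu (2002) and Banerjee and McKeague (2007) established cube-root asymptotics at a smooth quadratic optimum. Our exponent $3$ for the original algorithm at $\alpha=1$ is a finite-sample counterpart of their rate. Scornet et al. (2015) prove convergence of empirical cuts to theoretical cuts, without a rate. Lu and Lee (2022) state an $n^{-1}$ rate for one split computed from exact values of a one-dimensional marginal of the model, which blackbox queries do not provide. They also note that errors propagate down the tree, but give no rate for this effect.

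Sampling near an estimated threshold is a known way to accelerate its estimation (Lan et al., 2009; Mallik et al., 2014; Duan et al., 2024; Yu et al., 2025). At depth one our exponents coincide with the active and passive exponents for locating a single level crossing (Castro and Nowak, 2008). We use elimination in the manner of Balcan et al. (2006), peeling as in Kim and Pollard (1990), and Le Cam's two-point method. To our knowledge, the certified guarantee for a whole tree with continuous thresholds, the exact dependence of the rate on depth, and the lower bounds for this problem are new.

## 2 Problem Formulation

Let $f:[0,1]^d\to[m]$ be measurable, with $m\ge2$. A *query* evaluates $f$ at one point. As in the theorem of Bastani et al., trees are complete of depth $D\ge1$, with the root at depth $0$. An internal node carries a split $(i,t)$ and sends $x$ left when $x_i\le t$. A leaf carries a label. The inputs that reach a node form a box, called its *cell*. For a box $B$ and an interval $J$, write $B[i,J]=\{x\in B:x_i\in J\}$.

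Given an input distribution $\mathcal P$, the vector of class masses of a set $S$ is
$$\nu(S)=\big(\mathcal P(S\cap\{f=y\})\big)_{y\in[m]}.$$
For $v\in\mathbb R^m$ let $\bar v=\sum_yv_y$. For $v\ge0$ let $\Phi(v)=\|v\|_2^2/\bar v$, with $\Phi(0)=0$. The weighted Gini impurity of $S$ is $\mathcal P(S)-\Phi(\nu(S))$.

## 3 Decision Tree Extraction Algorithm

We recall the exact tree and the original estimator, describe the new algorithm, and then state the guarantees.

**Input distribution.** The algorithm can compute $\mathcal P(B)$ and sample from $\mathcal P\mid B$ for any box $B$. Bastani et al. show how to do both for mixtures of axis-aligned Gaussians. A *sample of size $n$ on $B$* draws $x^{(1)},\dots,x^{(n)}$ independently from $\mathcal P\mid B$ and returns
$$\hat\nu(S)=\frac{\mathcal P(B)}n\sum_{l=1}^n\mathbf e_{f(x^{(l)})}\,\mathbb I[x^{(l)}\in S],$$
where $\mathbf e_y$ is a standard basis vector. If $\mathcal P(B)=0$, it returns zero.

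**Exact greedy decision tree.** At a node of $T^*$ with cell $B^*$, let
$$W(i,t)=\Phi\big(\nu(B^*[i,(-\infty,t]])\big)+\Phi\big(\nu(B^*[i,(t,\infty)])\big).$$
The node takes the split in $[d]\times[0,1]$ that maximizes the gain $G=W-\Phi(\nu(B^*))$. A leaf takes the class of largest mass in its cell. We write $\hat W$ for the expression obtained from $W$ by substituting an estimated cell $B$ and an estimate $\hat\nu$.

**Estimated greedy decision tree.** The algorithm of Bastani et al. builds $\hat T$ from the root down. Each internal node takes a sample of size $n$ on its cell and chooses any maximizer of $\hat W$. Leaves receive their empirical majority labels, computed from a sample of size $n$ on the parent's cell.

**Certified greedy decision tree.** Our algorithm takes $\epsilon$, $\delta$ and the density bound $L$ of Assumption 3.1 below. It also accepts an optional *hint* $(j_0,k_0)\in\mathbb Z^2$, by default $(0,0)$, which affects only its cost. For $j\ge0$ and $k\ge1$, set
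$$\delta_{jk}=\frac{2^{-D-1}\delta}{(3+|j-j_0|)^2(3+|k-k_0|)^2},\qquad n_{jk}=\Big\lceil81\cdot4^k\log\frac{e\,d_j}{\delta_{jk}}\Big\rceil,$$
where $d_0=d$ and $d_j=3$ for $j\ge1$.

Each internal node $N$ has a counter $j_N$, initially $0$. Once $j_N\ge1$, it also stores a feature $i_N$, a closed interval $I_N$ of length at most $2^{-j_N}$, and a number $\rho_N>0$. Its current threshold is the midpoint of $I_N$. There are two mutually recursive procedures.

*Refine$(N,u)$.* While $2^{-j_N}>u$: run Test$(N,j_N,k)$ for $k=1,2,\dots$ until one succeeds, and then increment $j_N$.

*Test$(N,j,k)$.* Put $\sigma=2^{-k}$ and $\xi=2DL\sigma$. Call Refine$(N',\sigma)$ for each proper ancestor $N'$ of $N$, from the root down. Let $B$ be the resulting cell of $N$. Then proceed according to the type of test.

1. *Opening test* ($N$ internal, $j=0$). Take a sample of size $n_{0k}$ on $B$. Keep the splits with $\hat W\ge\max\hat W-16\xi$. Fail unless they all use one feature $i$. Let $[s,t]$ be the smallest closed interval containing their thresholds, and let $p$ be the smaller of $\mathcal P(B[i,(-\infty,s]])$ and $\mathcal P(B[i,(t,\infty)])$. Succeed if $t-s\le1/2$ and $p\ge2\xi$. On success, store $i_N=i$, $I_N=[s,t]$ and $\rho_N=p/2$.
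2. *Halving test* ($N$ internal, $j\ge1$). Fail if $\xi>\rho_N/4$. Otherwise cut $B$ along feature $i_N$ at the two endpoints of $I_N$. Take a sample of size $n_{jk}$ on each of the three pieces, and add the three estimates. Keep the $t\in I_N$ with
$$\hat W(i_N,t)\ge\max_{s\in I_N}\hat W(i_N,s)-40L\xi2^{-j}/\rho_N .$$
Succeed if the smallest closed interval containing them has length at most $2^{-j-1}$. On success, replace $I_N$ by that interval.
3. *Leaf test* ($N$ a leaf, $j=0$). Take a sample of size $n_{0k}$ on $B$. Succeed if one coordinate of $\hat\nu(B)$ exceeds all others by more than $2\xi$. On success, store that label.

The main routine runs Test$(N,0,k)$ at each leaf for $k=1,2,\dots$ until success. It then calls Refine$(N,\epsilon/(2^DL))$ at each internal node and returns the current tree.

**Theoretical guarantees.** Proofs are in Appendix A.

**Assumption 3.1.** All one- and two-dimensional marginals of $\mathcal P$ have densities bounded by $L\ge1$.

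Bastani et al. assume a continuous bounded density with bounded support, which implies this after rescaling. Untruncated mixtures of axis-aligned Gaussians are also covered. Replace each feature by its marginal distribution function, which does not affect how trees partition the inputs. If the mixture weights are $\phi_l$, the marginal densities satisfy $p_{ii'}\le p_ip_{i'}/\min_l\phi_l$, so we may take $L=1/\min_l\phi_l$.

**Assumption 3.2.** The optimal split at each internal node of $T^*$ and the label at each leaf are unique.

**Definition 3.3** (Bastani et al.). A tree $T$ is an *$\epsilon$-approximation* of $T^*$ if $\mathcal P(T\ne T^*)\le\epsilon$. A random tree is *$(\epsilon,\delta)$-exact* if this holds with probability at least $1-\delta$.

**Definition 3.4.** Let $\psi:(0,\infty)\to(0,\infty)$ be nondecreasing and let $\gamma\in(0,1)$. The class $\mathcal M(\psi,\gamma)$ consists of the models $f$ with the following two properties.

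- At each internal node of $T^*$, with split $(i^*,t^*)$, every other split satisfies
$$G(i^*,t^*)-G(i,t)\ge\begin{cases}\min\{\gamma,\ |t-t^*|\,\psi(|t-t^*|)\}&\text{if }i=i^*,\\ \gamma&\text{if }i\ne i^*.\end{cases}$$
- At each leaf, the largest class mass exceeds the others by at least $\gamma$.

We call $G(i^*,t^*)-G(i,t)$ the *gap* of $(i,t)$.

Every $f$ satisfying Assumptions 3.1 and 3.2 lies in such a class. Indeed, $G$ is continuous on a compact set. So we may take $\psi(u)$ to be the minimum of $1$ and all ratios $\mathrm{gap}(i^*,t)/|t-t^*|$ with $|t-t^*|\ge u$, and then take $\gamma$ small.

Our bounds are stated through the precision needed at the root. For $c>0$ define
$$\theta_c(u)=c\min\{u,\psi(cu)\},\qquad r_c(\epsilon)=\underbrace{\theta_c\circ\dots\circ\theta_c}_{D-1\text{ times}}(c\epsilon).$$
Throughout, $0<\epsilon\le1$ and $0<\delta\le1/16$. The positive constants $c,C$ depend only on $D,L,\gamma,\psi$. They do not otherwise depend on $d$, $m$, $\mathcal P$ or $f$.

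**Theorem 3.5** (original algorithm). *There are $c,C$ such that, under Assumption 3.1, $\hat T$ is $(\epsilon,\delta)$-exact for every $f\in\mathcal M(\psi,\gamma)$ whenever*
$$n\ge C\Big(\log d+\frac{\log(1/\delta)}{r\,\psi(r)^2}\Big),\qquad r=r_c(\epsilon).$$

**Theorem 3.6** (certified algorithm). *There are $c,C$ such that the following holds under Assumption 3.1, for every $f\in\mathcal M(\psi,\gamma)$, with $r=r_c(\epsilon)$. With probability at least $1-\delta$, the certified algorithm halts and returns an $\epsilon$-approximation of $T^*$ that has the same features and leaf labels as $T^*$. On this event, with the default hint, the number of queries is at most*
$$C\log d+C\Big(\log\frac1\delta+\log\log\frac C{r\psi(r)}\Big)\sum_{j\ge0:\ 2^{-j}\ge r}\psi(2^{-j})^{-2}.$$
*Suppose also that $\psi(2u)\ge\kappa\psi(u)$ for some $\kappa>1$ and all $u\le1$. Then the sum is at most $C\psi(r)^{-2}$. With the hint $j_0=\lceil\log_2(1/r)\rceil$, $k_0=\lceil\log_2(1/\psi(r))\rceil$, the bound improves to*
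$$C\Big(\log d+\frac{\log(1/\delta)}{\psi(r)^2}\Big).$$

The extra condition holds for all positive powers and for all convex $\psi$ with $\psi(0+)=0$. For these $\psi$, the next theorem matches both upper bounds, up to the values of the constants, including the one in $r_c$.

**Theorem 3.7** (lower bounds). *Let $\mathcal P$ be uniform, $d\ge2$ and $m=2$. Let $\psi$ be convex or concave, with $\psi(0+)=0$. For every sufficiently small $\gamma$ there are $c,C,\epsilon_0>0$, independent of $d$ and $\delta$, such that the following hold for $\epsilon\le\epsilon_0$, with $\bar r=r_C(\epsilon)$.*

*(a) Suppose a randomized algorithm, which may query arbitrary points adaptively, returns an $\epsilon$-approximation of $T^*$ within $q$ queries with probability at least $1-\delta$, for every $f\in\mathcal M(\psi,\gamma)$. Then*
$$q\ge c\Big(\log d+\frac{\log(1/\delta)}{\psi(\bar r)^2}\Big).$$

*(b) Suppose $\hat T$ is $(\epsilon,\delta)$-exact for every $f\in\mathcal M(\psi,\gamma)$ and every $n\ge n_0$. Then*
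$$n_0\ge c\Big(\log d+\frac{\log(1/\delta)}{\bar r\,\psi(\bar r)^2}\Big).$$

## 4 Evaluation of the Bounds

We evaluate the bounds for several families of models. The comparison is analytical, and we report no experiments.

**Power laws.** If $\psi(u)=\lambda u^\alpha$, then $r_c(\epsilon)$ has order $\epsilon^{\max\{1,\alpha\}^{D-1}}$ for every fixed $c$. Substituting into the three theorems gives the following.

**Corollary 4.1.** *Let $\alpha>0$ and $\beta=\max\{\alpha,\alpha^D\}$. In the setting of Theorem 3.7 with $\psi(u)=\lambda u^\alpha$, the minimax query complexity is*
$$\Theta\big(\log d+\epsilon^{-2\beta}\log(1/\delta)\big).$$
*The worst-case sample size required by the original algorithm is $\Theta\big(\log d+\epsilon^{-(2+1/\alpha)\beta}\log(1/\delta)\big)$.*

| Shape of the maximum | Original algorithm | Certified algorithm (optimal) |
|---|---|---|
| sharp, $0<\alpha<1$ | $\epsilon^{-(2\alpha+1)}$ | $\epsilon^{-2\alpha}$ |
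| quadratic, $\alpha=1$ | $\epsilon^{-3}$ | $\epsilon^{-2}$ |
| flat, $\alpha>1$ | $\epsilon^{-(2\alpha+1)\alpha^{D-1}}$ | $\epsilon^{-2\alpha^D}$ |

Without a hint, the certified algorithm attains the last column for all $\alpha$ at once, with $\log(1/\delta)$ replaced by $\log(1/\delta)+\log\log(1/\epsilon)$.

**Forests and ReLU networks.** For these models a power law is automatic, so the absence of ties already implies a polynomial rate.

**Proposition 4.2.** *Suppose Assumption 3.2 holds.*

*(a) Suppose each class of $f$ is a finite union of polytopes, up to a null set, and $\mathcal P$ is a Gaussian mixture truncated to the cube. Then $f\in\mathcal M(\lambda u^\alpha,\gamma)$ for some $\lambda,\gamma>0$ and some integer $\alpha\ge0$.*

*(b) If $f$ is a finite ensemble of axis-aligned trees and $\mathcal P$ is uniform, the same holds with $\alpha=0$.*

When $\alpha=0$ and $d,\delta$ are fixed, Theorem 3.5 gives $n=O(1/\epsilon)$ and Theorem 3.6 gives $O(\log(1/\epsilon)\log\log(1/\epsilon))$ queries. We claim no lower bound in this case.

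**Very flat maxima.** The function $\psi(u)=ue^{-1/u}$ is convex. For fixed $d$ and $\delta$, Theorems 3.6 and 3.7 show that its minimax query complexity is a tower of $D$ exponentials with $\Theta(1/\epsilon)$ at the top. Every model in this class satisfies the hypotheses of the original convergence theorem.

## 5 Conclusion

We have determined the number of queries needed to extract the exact greedy tree, and given an algorithm that attains it and knows when to stop. The rates are for fixed depth, and we have not optimized the dependence of the constants on $D$. The lower bounds are worst-case statements whose hard models oscillate on a fine scale. It remains open how much can be saved when the size of the blackbox is bounded.

## References

- Amoukou, S. I., Mishra, S., and Veloso, M. (2026). Correcting split selection in online decision trees via anytime-valid inference. arXiv:2605.31239.
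- Balcan, M.-F., Beygelzimer, A., and Langford, J. (2006). Agnostic active learning. *ICML*.
- Banerjee, M. and McKeague, I. W. (2007). Confidence sets for split points in decision trees. *Ann. Statist.* 35.
- Bastani, O., Kim, C., and Bastani, H. (2017). Interpreting blackbox models via model extraction. arXiv:1705.08504.
- Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30.
- Castro, R. M. and Nowak, R. D. (2008). Minimax bounds for active learning. *IEEE Trans. Inform. Theory* 54.
- Craven, M. and Shavlik, J. (1995). Extracting tree-structured representations of trained networks. *NIPS*.
- Domingos, P. and Hulten, G. (2000). Mining high-speed data streams. *KDD*.
- Duan, J., Fu, L., and Ning, Y. (2024). Active subsampling for measurement-constrained M-estimation of individualized thresholds with high-dimensional data. arXiv:2411.13763.
- Fayyad, U. M. and Irani, K. B. (1992). On the handling of continuous-valued attributes in decision tree generation. *Machine Learning* 8.
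- Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.
- Lan, Y., Banerjee, M., and Michailidis, G. (2009). Change-point estimation under adaptive sampling. arXiv:0908.1838.
- Lu, X. and Lee, J. J. (2022). Distillation decision tree. arXiv:2206.04661.
- Mallik, A., Banerjee, M., and Michailidis, G. (2014). M-estimation in multistage sampling procedures. arXiv:1401.1403.
- Scornet, E., Biau, G., and Vert, J.-P. (2015). Consistency of random forests. *Ann. Statist.* 43.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Yu, Y., Banerjee, M., and Ritov, Y. (2025). The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv:2508.17591.
- Zhou, Y., Zhou, Z., and Hooker, G. (2018). Approximation trees: statistical stability in model distillation. arXiv:1808.07573.

## A Proofs of Main Results

### A.1 Proof Overview

Suppose the thresholds above a node are off by $\sigma$. Then its gain function is off by $O(\sigma)$. However, the *difference* of the gains at two thresholds at distance $u$ is off by only $O(\sigma u)$. The true gap at that distance is at least of order $u\psi(u)$. So precision $u$ at a node requires only precision of order $\psi(u)$ at its ancestors. Our first main lemma makes this precise.

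We use the Hilbert norm $\|v\|^2=(\|v\|_2^2+\bar v^2)/2$ on $\mathbb R^m$. It satisfies
$$\|\mathbf e_y\|=1,\qquad\|v\|\le\|v\|_1,\qquad\max\{\|v\|_2,|\bar v|\}\le\sqrt2\|v\|,\qquad\|v\|_2+|\bar v|\le2\|v\|.$$
A box $B$ is *$\sigma$-close* to a cell $B^*$ of $T^*$ if it arises by moving each threshold on the path to $B^*$ by at most $\sigma$.

**Lemma A.1.** *Let $B$ be $\sigma$-close to $B^*$, let $\xi=2DL\sigma$, and fix $i$. Let $\hat\nu$ be a measure on $B$ with values in $\mathbb R_+^m$, such that $\|(\hat\nu-\nu)(B[i,J])\|\le\sigma$ for all intervals $J$.*

*(a) We have $\mathcal P(B\triangle B^*)\le\xi/2$. For all $J$ and $t$,*
$$\|\hat\nu(B[i,J])-\nu(B^*[i,J])\|\le\xi,\qquad|\hat W(i,t)-W(i,t)|\le8\xi.$$

*(b) Let $s<t$. Suppose $B^*[i,(-\infty,s]]$ and $B^*[i,(t,\infty)]$ both have mass at least $\rho\ge4\xi$. Then*
$$\big|\hat W(i,t)-\hat W(i,s)-W(i,t)+W(i,s)\big|\le8\big\|(\hat\nu-\nu)(B[i,(s,t]])\big\|+\frac{36L\xi(t-s)}\rho .$$

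The second main lemma shows that the loss of precision can occur at every level simultaneously. Here we use labels $\{0,1\}$. Call $f$ an *$M$-realization* of $\eta:[0,1]\to[0,1]$ if it depends only on $(x_1,x_2)$ and, for every $x_1$, its average over each block $x_2\in[l/M,(l+1)/M)$ equals $\eta(x_1)$.

**Lemma A.2.** *In the setting of Theorem 3.7 there are $\gamma_*,C,\epsilon_0>0$, depending only on $D$ and $\psi$, such that for each $\epsilon\le\epsilon_0$ there are measurable $\eta_0,\eta_1:[0,1]\to[1/4,3/4]$ with the following properties.*

*(a) For large $M$ and $\omega\in\{0,1\}$, every $M$-realization of $\eta_\omega$ lies in $\mathcal M(\psi,\gamma_*)$, and its exact tree computes $\mathbb I[x_1>\tau_\omega]$. Here $\tau_0\in\{1/2,2^{-D}\}$ and $\tau_0+3\epsilon\le\tau_1<1$.*

*(b) With $\bar r=r_C(\epsilon)$, we have $|\eta_0-\eta_1|\le C\psi(\bar r)$, and $\eta_0=\eta_1$ outside an interval of length $\bar r$.*

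Both lemmas are proved in Section A.3.

### A.2 Proof of Main Theorems

Set
$$v_0=\frac\gamma{4L},\qquad\gamma_0=\min\{\gamma,v_0\psi(v_0)\},\qquad\sigma_0=\frac{\gamma_0}{65DL},\qquad c_0=\min\Big\{1,\frac\gamma{\psi(1)}\Big\}.$$
If $\sigma\le\sigma_0$, then $32\xi<\gamma_0$. Every cell of $T^*$ contains a leaf and so has mass at least $\gamma$. We use three consequences of the definitions.

- **(F1)** A split with gap less than $\gamma_0$ has $i=i^*$ and $|t-t^*|<v_0$. If $|t-t^*|\le v_0$, both sides of $(i^*,t)$ in $B^*$ have mass at least $3\gamma/4$.
- **(F2)** If $|t-t^*|\ge u$, the gap of $(i^*,t)$ is at least $c_0\psi(u)|t-t^*|$.
- **(F3)** A tree with the features and labels of $T^*$, and with all thresholds within $\epsilon/(2^DL)$, is an $\epsilon$-approximation. Indeed, it can differ from $T^*$ only on fewer than $2^D$ slabs of that width.

#### Proof of Theorem 3.5

Choose $c\le1$ small enough that $c\psi(1)\le\sigma_0$, $c\le\sigma_0$, $c\le1/(2^DL)$ and $(16+96DL^2/\gamma)c<c_0$. For $0\le\ell<D$ let $u_\ell=\theta_c^{\circ(D-1-\ell)}(c\epsilon)$. Then
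$$r=u_0\le\dots\le u_{D-1}=c\epsilon,\qquad u_{\ell-1}\le c\psi(u_\ell).$$
We show inductively that each node at depth $\ell$ finds the correct feature and has threshold error at most $u_\ell$. Condition on the ancestors having done so. Put $u=u_\ell$ and $\sigma=c\psi(u)\le\sigma_0$. The cell $B$ is then $\sigma$-close to $B^*$.

**Step 1: Sampling errors.** Let $\delta'=2^{-D-2}\delta$. For large $C$, each of the following holds with probability at least $1-\delta'$.

1. For all $i$ and $J$, $\|(\hat\nu-\nu)(B[i,J])\|\le\sigma_0$.
2. For all $J$, $\|(\hat\nu-\nu)(B[i^*,J])\|\le\sigma$.
3. For all integers $p\ge1$ and all $J\subseteq[t^*-2^pu,t^*+2^pu]$, $\|(\hat\nu-\nu)(B[i^*,J])\|\le c2^pu\psi(u)$.

The first two follow from Lemma B.2(a), since $r\le u\le1$. For the third, apply Lemma B.2(b) with failure probability $2^{-p}\delta'$ and mass bound $2^{p+1}Lu$. The error is at most a constant times
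$$2^p\Big(\sqrt{\frac{u\log(1/\delta)}n}+\frac{\log(1/\delta)}n\Big)\le2^pu\psi(u)\Big(\frac1{\sqrt C}+\frac{\psi(1)}C\Big),$$
which suffices for large $C$.

**Step 2: The split.** By event 1 and Lemma A.1(a), applied with $\sigma_0$, any empirical maximizer $(i,t)$ has gap less than $\gamma_0$. By (F1), $i=i^*$ and $|t-t^*|<v_0$.

Suppose $|t-t^*|\ge u$, and choose $p$ with $2^{p-1}u\le|t-t^*|<2^pu$. Apply Lemma A.1(b) with $\rho=3\gamma/4$, using events 2 and 3. The estimate of $W(i^*,t^*)-W(i^*,t)$ has error at most
$$(16+96DL^2/\gamma)\,c\,\psi(u)|t-t^*|<c_0\psi(u)|t-t^*|.$$
By (F2), $\hat W(i^*,t^*)>\hat W(i^*,t)$, a contradiction. This completes the induction.

**Step 3: The labels.** Each leaf cell is $\sigma_0$-close to the exact one. With probability at least $1-\delta'$, event 1 holds for the labeling sample of its parent. The estimated class masses of the leaf are then within $\sigma_0+DL\sigma_0<\gamma/32$ of the exact ones. Since $|v_y-v_{y'}|\le2\|v\|$ for every $v$, the label is correct.

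The total failure probability is at most $4\cdot2^D\delta'=\delta$, and (F3) finishes the proof. ∎

Taking $\epsilon=1$ in this proof gives a fact that we use later:

- **(F4)** If $n\ge C\log(d/\delta)$, then with probability at least $1-\delta$ all cells of $\hat T$ have mass at least $\gamma/2$.

#### Proof of Theorem 3.6

Call a test *good* if each of its samples, taken on a box $B'$, satisfies $\|(\hat\nu-\nu)(B'[i,J])\|\le\sigma\mathcal P(B')$ for all intervals $J$. We require this for all $i$ when $j=0$, and for $i=i_N$ otherwise.

By Lemma B.2(a), conditionally on the past, Test$(N,j,k)$ is good with probability at least $1-\delta_{jk}$. Each triple $(N,j,k)$ is tested at most once, there are fewer than $2^{D+1}$ nodes, and $\sum_{l\in\mathbb Z}(3+|l|)^{-2}<1$. So all tests are good with probability at least $1-\delta$. We work on this event.

**Step 1: Correctness.** We claim that every stored label is correct, and that whenever $j_N\ge1$:

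- $i_N=i^*$ and $t^*\in I_N$;
- the parts of $B^*$ on either side of $I_N$ each have mass at least $\rho_N$.

We use induction on the order in which tests finish. After a test has refined the ancestors, its cell $B$ is $\sigma$-close to $B^*$, so Lemma A.1 applies.

In an opening test, $|\hat W-W|\le8\xi$. Hence $(i^*,t^*)$ is kept, and every kept split has gap at most $32\xi$. On success, the two exact masses are at least $p-\xi/2\ge\rho_N$.

In a halving test with $\xi\le\rho_N/4$, any $s<t$ in $I_N$ satisfy
$$\|(\hat\nu-\nu)(B[i_N,(s,t]])\|\le\sigma L2^{-j}\le\xi2^{-j}/2,$$
because only the middle sample contributes. By Lemma A.1(b), all differences of $W$ within $I_N$ are estimated with error at most $E=40L\xi2^{-j}/\rho_N$. Hence $t^*$ is kept, and every kept threshold has gap at most $2E$. The mass bound persists because $I_N$ only shrinks.

In a leaf test, differences of class masses are estimated within $2\xi$. So any stored label is correct. This proves the claim. By (F3), the output is as stated if the algorithm halts.

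**Step 2: Tests succeed once $\sigma$ is small.** Suppose $\sigma\le\sigma_0$. A leaf test succeeds because $4\xi<\gamma$. In an opening test, (F1) shows that the kept splits use $i^*$ and lie within $v_0$ of $t^*$. Also $2v_0\le1/2$ and $p\ge3\gamma/4-\xi/2\ge2\xi$, so the test succeeds.

Consequently, every test performed with $j=0$ has $\sigma>\sigma_0/2$. In particular $\rho_N\ge\xi\ge2\sigma>\sigma_0$.

By (F2), a halving test succeeds if $\xi\le\rho_N/4$ and $2E<c_0\psi(2^{-j-2})2^{-j-2}$. Since $\rho_N>\sigma_0$, both conditions hold when $\sigma\le c_1\psi(2^{-j-2})$, for a constant $c_1>0$. Decrease $c_1$ so that $c_1\psi(1)\le\sigma_0$. Then every test that is performed satisfies
$$2^{-k}>\tfrac12c_1\psi(2^{-j-2}).\tag{1}$$
By induction on depth, every call terminates.

**Step 3: The precision requested.** Choose $c'\le\min\{c_1/2,\,1/4,\,\sigma_0/2,\,1/(2^DL)\}$. The calls Refine$(N,u)$ made by the main routine or by leaf tests have $u\ge c'\epsilon$.

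A call Refine$(N,u)$ performs tests at $N$ only with $2^{-j}>u$. By (1), these tests ask the ancestors for precision $2^{-k}\ge\theta_{c'}(u)$. This can be repeated at most $D-1$ times, and $\theta_{c'}(u)\le u$. So every request has $u\ge r_{c'}(\epsilon)$. With $c=c'/4$, every test therefore satisfies
$$2^{-j-2}\ge r_{c'}(\epsilon)/4\ge r_c(\epsilon)=r.\tag{2}$$

**Step 4: Counting queries.** A test makes at most $3n_{jk}$ queries. Only tests with $j=0$ involve $d$. They have bounded $k$, so they contribute $C\log d$ beyond the terms counted below.

With the default hint, (1) and (2) give
$$\log(1/\delta_{jk})\le C\Big(\log\frac1\delta+\log\log\frac C{r\psi(r)}\Big).$$
For fixed $N$ and $j$, (1) gives $\sum_k4^k\le C\psi(2^{-j-2})^{-2}$. Summing over the $j$ allowed by (2) proves the first bound. Under the growth condition, the terms $\psi(2^{-j})^{-2}$ increase at least geometrically, so their sum is at most $C\psi(r)^{-2}$.

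Now use the stated hint. By (2), $j\le j_0$, and the growth condition gives $\psi(2^{-j-2})\ge\kappa^{j_0-j-3}\psi(r)$. Put $l=k_0-k$. Then (1) yields $l\ge(j_0-j)\log_2\kappa-C$. Thus $l\ge-C$ and $0\le j_0-j\le C(1+|l|)$. The cost, apart from $C\log d$, is at most
$$C\,4^{k_0}\sum_{l\ge-C}4^{-l}(1+|l|)\big(\log(1/\delta)+\log(3+|l|)\big)\le C'\,\frac{\log(1/\delta)}{\psi(r)^2}.\qquad∎$$

#### Proof of Theorem 3.7

Take $\gamma\le\gamma_*$ and the functions $\eta_0,\eta_1$ of Lemma A.2. We may stop the algorithm after $q$ queries.

**Step 1: The term $\log d$.** Permute the coordinates of a realization of $\eta_0$ to obtain $d$ models in the class, with exact trees $\mathbb I[x_i>\tau_0]$ for $i\in[d]$. Any two of these trees differ on mass $2\tau_0(1-\tau_0)\ge2^{-D}$, which exceeds $2\epsilon$ for small $\epsilon$. For each random seed, the algorithm has at most $2^q$ possible outputs, so it succeeds on at most $2^q$ of the models. Averaging over the seed gives $2^q\ge(1-\delta)d$.

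**Step 2: The main term in (a).** The exact trees for $\eta_0$ and $\eta_1$ differ on mass at least $3\epsilon$. So an $\epsilon$-approximation identifies $\omega$.

Run the algorithm on the random realization $f_\omega$ of Lemma B.3, with $M$ so large that Lemma A.2(a) applies and $q(q+1)/M\le\delta$. It follows that on the noisy oracle $O_\omega$ of that lemma, the algorithm identifies $\omega$ with error probability at most $2\delta$.

Let $\mathrm{KL}$ be the divergence between the transcripts under $O_0$ and $O_1$. The Bretagnolle–Huber inequality says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). If each is at most $3\delta$, then
$$\mathrm{KL}\ge\log\frac1{12\delta}\ge\frac1{10}\log\frac1\delta.\tag{3}$$
The divergence between Bernoulli laws with means $p,p'\in[1/4,3/4]$ is at most $6(p-p')^2$. Repeated answers contribute nothing. By the chain rule,
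$$\mathrm{KL}\le6\,\mathbb E_0\sum_{\text{queries }x}(\eta_0(x_1)-\eta_1(x_1))^2.\tag{4}$$
By Lemma A.2(b), this is at most a constant times $q\psi(\bar r)^2$. Together with (3) and Step 1, this proves (a).

**Step 3: Part (b).** The original algorithm makes at most $2^{D+1}n$ queries. Since $\bar r\le1$ for small $\epsilon$, part (a) gives $n_0\ge c\log(d/\delta)$. So there is an $n$ between $n_0$ and a constant multiple of $n_0$ to which (F4) applies.

Modify the algorithm to abort before sampling any cell of mass less than $\gamma/2$. It then fails with probability at most $2\delta$ on the class. For large $M$ it misidentifies $\omega$ with probability at most $3\delta$ on $O_\omega$, so (3) holds.

Given the past, each query now lands where $\eta_0\ne\eta_1$ with probability at most $2\bar r/\gamma$. So (4) is at most a constant times $n\bar r\psi(\bar r)^2$, which proves (b). ∎

### A.3 Proof of Main Lemmas

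#### Proof of Lemma A.1

The set $B\triangle B^*$ is covered by at most $D$ slabs, one for each ancestor, each of width at most $\sigma$. So it has mass at most $DL\sigma=\xi/2$. We have $\|\nu(S)-\nu(S')\|\le\mathcal P(S\triangle S')$ and $\sigma\le\xi/2$. With Lemma B.1(a), this proves (a).

For (b), consider an ancestor that splits on feature $i$ at $\tau$. If its constraint is $x_i>\tau$, then $\rho\le L(s-\tau)$. Since $\rho>L\sigma$, we get $s>\tau+\sigma$. If its constraint is $x_i\le\tau$, we get $t<\tau-\sigma$ in the same way. In both cases its slab misses $\{s<x_i\le t\}$.

The slab of any other ancestor meets $\{s<x_i\le t\}$ in mass at most $L\sigma(t-s)$, by the bound on two-dimensional marginals. So $h=\nu(B^*[i,(s,t]])$ and $\hat h=\hat\nu(B[i,(s,t]])$ satisfy
$$\|\hat h-h\|\le\|(\hat\nu-\nu)(B[i,(s,t]])\|+\xi(t-s)/2,\qquad\|h\|\le L(t-s).$$

Let $a=\nu(B^*[i,(-\infty,s]])$ and $b=\nu(B^*[i,(t,\infty)])$, with estimates $\hat a$ and $\hat b$. Then
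$$W(i,t)-W(i,s)=[\Phi(a+h)-\Phi(a)]-[\Phi(b+h)-\Phi(b)],$$
and the same identity holds with hats. By (a), the vectors $a,b,\hat a,\hat b$ all have coordinate sum at least $\rho-\sqrt2\xi\ge\rho/2$. Applying Lemma B.1(b) to both brackets bounds the error by
$$8\|\hat h-h\|+32L\xi(t-s)/\rho.$$
Since $L/\rho\ge1$, this gives (b). ∎

#### Proof of Lemma A.2

We build a model whose exact tree splits $x_1$ at dyadic points, with flat maxima along the leftmost path and corners elsewhere. We then move the root threshold slightly.

Let $D'=D$ if $\psi$ is convex, and $D'=1$ otherwise. Put $\psi(0)=0$ and
$$A=\tfrac1{64},\qquad K=2^{D+2}/A,\qquad t_\ell=2^{-\ell},\qquad h(u)=K\int_0^{|u|}\psi(4v)\,dv.$$
The function $h$ is even and continuously differentiable.

Until Step 6 we consider only splits on $x_1$. For a primitive $F(t)=\int_0^t\eta$ and a cell $a<x_1\le b$, let $R_{a,b}(t)=\sqrt{(t-a)(b-t)}$. The gain equals $2R_{a,b}^2/(b-a)$ times the squared difference between the means of $\eta$ on the two sides. Equivalently,
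$$G(t)=2(b-a)Z(t)^2,\qquad Z(t)=\frac{F(a)+\frac{t-a}{b-a}(F(b)-F(a))-F(t)}{R_{a,b}(t)}\tag{5}$$
for $a<t<b$, and $G=0$ elsewhere. By Lemma B.1(a), $G$ is Lipschitz, in the supremum norm, as a function of $a$, $b$ and $F$.

We choose two small constants, first $v$ and then $w$, and finally let $\epsilon\to0$. The notation $o(1)$ refers to this last limit.

**Step 1: A model with corners.** Let
$$Q(t)=\frac t2+\frac A2t(t-2t_{D'}),\qquad\mu(b)=\frac{Q(b)}b=\frac12+A\Big(\frac b2-t_{D'}\Big).$$
Let $F_\circ$ interpolate $Q$ linearly on the grid $2^{-D}\mathbb Z$. It is convex and satisfies $F_\circ\ge Q$. On a dyadic interval $(a,b]$ of length at least $2^{1-D}$, formula (5) for $F_\circ$ gives
$$0\le Z=\frac A2R_{a,b}-\frac{F_\circ-Q}{R_{a,b}}.$$
So the midpoint, which is a grid point, is the unique maximizer, with value $A(b-a)/4$. At the midpoint $R_{a,b}'=0$, while $F_\circ-Q$ has a corner with slopes $\pm A2^{-D-1}$.

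Choose $v\le2^{-D-2}$ so that the following hold on the $v$-neighborhood of each such midpoint:

- $Z$ is at least three quarters of its maximum;
- $G'$ is positive on the left, negative on the right, and bounded away from zero.

Outside these neighborhoods the gaps are at least some $\gamma_1>0$.

**Step 2: Flattening the leftmost path.** For $1\le\ell\le D'$, let
$$z_\ell=At_{\ell-1}/4,\qquad E_\ell(t)=\mu(t_{\ell-1})t-z_\ell R_{0,t_{\ell-1}}(t).$$
If $F$ agrees with $Q$ on the grid, then on the cell $(0,t_{\ell-1}]$,
$$Z=z_\ell-(F-E_\ell)/R_{0,t_{\ell-1}}.\tag{6}$$
In particular, $F_\circ-E_\ell$ vanishes at $t_\ell$ and is positive elsewhere in $(0,t_{\ell-1})$.

Let $w<v/2$, and call $\{|t-t_\ell|\le w\}$ the *$\ell$-th window*. Define a continuous function $F_0$ as follows.

- On the $\ell$-th window, $F_0(t)=E_\ell(t)+h(t-t_\ell)$.
- On the two intervals $w\le|t-t_\ell|\le2w$, the difference $F_0-E_\ell$ is linear.
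- Elsewhere, $F_0=F_\circ$.

For small $w$ we have $h'(w)\le A$, and $|E_\ell'-1/2|\le2A$ within $2w$ of $t_\ell$. Also $|F_\circ'-1/2|\le A$. So the linear pieces have endpoint values in $(0,6Aw]$, and slopes at most $6A$ in absolute value. Hence
$$|F_0'-1/2|\le8A=1/8,\qquad\|F_0-F_\circ\|_\infty\le w.$$
Moreover $F_0=Q$ on the grid.

Decrease $w$ so that, for $F_0$ on the dyadic cells, $Z$ is at least two thirds of its midpoint value on the $v$-neighborhoods and the gaps outside them are at least $\gamma_1/2$. By (6), $t_\ell$ is the unique maximizer on $(0,t_{\ell-1}]$. By compactness, the gap outside the interior of its window is at least some $\gamma_2>0$. One further restriction on $w$, depending only on $D$, appears in Step 5.

**Step 3: The perturbation.** Define
$$\Delta_{D'}=3\epsilon,\qquad\Delta_\ell=(8K/A)\,\psi(4\Delta_{\ell+1})\quad(1\le\ell<D'),$$
and put $\Delta=\Delta_1$ and $\lambda=6h'(2\Delta)=6K\psi(8\Delta)$. Both are $o(1)$. Let
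$$F_1(t)=F_0(t)-\lambda R_{0,1}(t)\big(\Delta-|t-\tfrac12-\Delta|\big)_+ .$$
Let $\eta_\omega$ be the right derivative of $F_\omega$, using the left derivative at $1$. For small $\epsilon$, we have $|\eta_1-\eta_0|\le\lambda$, both functions take values in $[1/4,3/4]$, and they agree outside $[\frac12,\frac12+2\Delta]$.

Part (b) follows once we know that $8\Delta\le r_C(\epsilon)$ for large $C$.

- If $\psi$ is convex, then $\psi(u)\le\psi(1)u$ for $u\le1$. So $8\Delta_\ell\le\theta_C(8\Delta_{\ell+1})$, and we iterate from $8\Delta_D\le C\epsilon$.
- If $\psi$ is concave and $D'=1$, then $\psi(u)\ge\psi(1)u$ for $u\le1$. So $\theta_C(u)\ge u$ there, and $r_C(\epsilon)\ge C\epsilon\ge8\Delta$.

For part (a), we show by induction on depth that the exact thresholds are the dyadic ones, with one exception. Under $F_1$, each $t_\ell$ with $1\le\ell\le D'$ moves to $t_\ell+s_\ell$, where $\Delta_\ell\le s_\ell=o(1)$. By the inductive hypothesis, each cell is within $o(1)$ of its dyadic counterpart. So its gain function is uniformly within $o(1)$ of the one in Step 2.

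First consider a node whose dyadic midpoint is not among $t_1,\dots,t_{D'}$. On its $v$-neighborhood, $F_\omega=F_\circ$. On each half of that neighborhood, (5) is smooth in $(a,b,F(a),F(b),t)$. So $G'$ keeps its signs and stays bounded away from zero. Outside the neighborhood the gap is at least $\gamma_1/4$. The maximizer therefore does not move, and the gap is at least a constant times $|t-t^*|$. Since $\psi(0+)=0$, this gives the inequality in Definition 3.4 for small $\gamma_*$.

Next consider the node associated with $t_\ell$, which has a cell $(0,b]$. Its maximizers lie in the interior of the window, and the gap outside the window is at least $\gamma_2/2$. Let $z$ be the maximum of $Z$ on the window. There we have $Z>0$, $z\ge z_\ell/2\ge1/K$ and $b\ge2R_{0,b}$. So the gap is at least
$$2bz(z-Z)\ge(4/K)\,R_{0,b}\,(z-Z).$$
Since $h'(\varrho/4)=K\psi(\varrho)$, it suffices to find a maximizer $t^*$ such that, on the window,
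$$R_{0,b}(t)\,(z-Z(t))\ge\frac\varrho4h'\Big(\frac\varrho4\Big),\qquad\varrho=|t-t^*|.\tag{7}$$
Under $F_0$, the left side equals $h(\varrho)\ge\frac\varrho2h'(\frac\varrho2)$ with $t^*=t_\ell$. It remains to treat $F_1$. We write $t=t_\ell+u$.

**Step 4: The root.** Here
$$Z=z_1-h(u)/R_{0,1}(t)+\lambda(\Delta-|u-\Delta|)_+ .$$
For small $\Delta$, the function $h/R_{0,1}$ has Lipschitz constant at most $3h'(2\Delta)=\lambda/2$ on $0\le u\le2\Delta$. So on this interval $Z$ peaks at $u=\Delta$ and falls off at rate at least $3h'(2\Delta)$. Outside it, $Z\le z_1$. Hence $s_1=\Delta$ and $z\ge z_1+3\Delta h'(2\Delta)$.

Since $R_{0,1}\ge1/3$ on the window, (7) holds for $0\le u\le2\Delta$. Elsewhere on the window,
$$R_{0,1}(z-Z)\ge\Delta h'(2\Delta)+h(u).$$
If $\varrho\le2\Delta$, the first term gives (7). Otherwise $|u|\ge\varrho/2$, and $h(u)\ge h(\varrho/2)\ge\frac\varrho4h'(\frac\varrho4)$.

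**Step 5: Amplification.** Let $2\le\ell\le D'$, so that $\psi$ is convex. Put $s=s_{\ell-1}>0$, $b_0=t_{\ell-1}$, $b=b_0+s$ and $\tilde\mu=F_1(b)/b$.

On $(b_0,b)$ we have $\eta_1=E_{\ell-1}'(b_0)+o(1)=\mu(2b_0)+o(1)$. Since $\mu(2b_0)-\mu(b_0)=Ab_0/2$,
$$\tilde\mu-\mu(b_0)=s\,(A/2+o(1)).$$
On the window, $R_{0,b}(z-Z)=h(u)-g(u)$, where
$$g(u)=(\tilde\mu-\mu(b_0))\,t+z_\ell R_{0,b_0}(t)-zR_{0,b}(t).$$

The window is at distance at least $2^{-D-1}$ from the endpoints of the cell. So $R_{0,b}-R_{0,b_0}$ and its first two derivatives are $O(s)$ there, with constants depending only on $D$. By (5), $Z$ differs from its value under $F_0$ by $O(s)$, and hence $|z-z_\ell|=O(s)$. It follows that $|g''|\le C_1s$, where $C_1$ depends only on $D$. We require $w\le A/(32C_1)$.

We have $R_{0,b_0}'(t_\ell)=0$ and $R_{0,b}'(t_\ell)=s/(2R_{0,b}(t_\ell))=s(1+o(1))/b_0$. Therefore
$$g'(0)=s\,(A/2-z_\ell/b_0+o(1))=s\,(A/4+o(1)),$$
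and so $As/8\le g'\le As/2$ throughout the window.

Let $t_\ell+u^*$ be a maximizer. Then $h-g$ has an interior minimum at $u^*$, with value zero, so $h'(u^*)=g'(u^*)$. Thus $u^*>0$ and
$$As/8\le K\psi(4u^*)\le As/2.\tag{8}$$
Since $\psi$ is strictly increasing and $s\ge\Delta_{\ell-1}$, this gives $\Delta_\ell\le u^*=o(1)$. We set $s_\ell=u^*$.

To prove (7), we claim that for $|u|\le w$,
$$|h'(u)-h'(u^*)|\ge\max\Big\{\frac{h'(u^*)}{2w}|u-u^*|,\ h'\Big(\frac{|u-u^*|}2\Big)\Big\}.\tag{9}$$
On $[0,\infty)$, $h'$ is convex with $h'(0)=0$. For $u\ge0$, its chord slope between $u$ and $u^*$ is therefore at least $h'(u^*)/u^*$, which gives the first bound. Superadditivity gives the second. For $u<0$, the left side equals $h'(|u|)+h'(u^*)$. Both bounds then follow from $|u-u^*|\le2\max\{|u|,u^*\}\le2w$.

By (8), (9) and the choice of $w$,
$$|g'(u)-g'(u^*)|\le\frac{As}{32w}|u-u^*|\le\frac12|h'(u)-h'(u^*)|.$$
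Integrating $(h-g)'$ from $u^*$ and using the second bound in (9), we obtain
$$h(u)-g(u)\ge\frac12\int_0^\varrho h'(y/2)\,dy\ge\frac\varrho4h'\Big(\frac\varrho4\Big).$$
This proves (7) and completes the induction.

**Step 6: Other features and labels.** Consider an $M$-realization and a cell $B^*$ constrained only in $x_1$. Splits on $x_3,\dots,x_d$ have gain zero. For a split $(2,t)$, the class masses on the two sides are within $2/M$, in $\ell_1$, of $t\nu(B^*)$ and $(1-t)\nu(B^*)$. Since $\Phi$ is homogeneous, Lemma B.1(a) bounds the gain by $16/M$. The best gain on $x_1$ is bounded below by a positive constant. So all other features have a constant gap when $M$ is large.

Under $F_0$, a dyadic leaf with midpoint $x$ has mean label $1/2+A(x-t_{D'})$. Its two class masses therefore differ by at least $A4^{-D}$, and its label is $1$ exactly when $x>t_{D'}$. Under $F_1$ these masses change by $o(1)$.

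So both models lie in $\mathcal M(\psi,\gamma_*)$ for a constant $\gamma_*>0$. Their trees have $\tau_0=t_{D'}$ and $\tau_1=t_{D'}+s_{D'}\ge\tau_0+3\epsilon$. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Regularity of the Impurity

**Lemma B.1.** *Let $v,\hat v,h,\hat h\in\mathbb R_+^m$.*

*(a) $\Phi$ is convex, and $|\Phi(\hat v)-\Phi(v)|\le4\|\hat v-v\|$.*

*(b) If $v$ and $\hat v$ have coordinate sums at least $\rho>0$, then*
$$|\Phi(\hat v+\hat h)-\Phi(\hat v)-\Phi(v+h)+\Phi(v)|\le4\|\hat h-h\|+8\|\hat v-v\|\|h\|/\rho.$$

*Proof.* For $v\ne0$ put $\pi=v/\bar v$, so that $\|\pi\|_2\le1$. In arbitrary directions $p$ and $q$,
$$\nabla\Phi(v)[p]=2\langle\pi,p\rangle-\|\pi\|_2^2\,\bar p,\qquad\nabla^2\Phi(v)[p,q]=\frac2{\bar v}\langle p-\bar p\pi,\ q-\bar q\pi\rangle.$$
These are bounded in absolute value by $4\|p\|$ and $8\|p\|\|q\|/\bar v$. The Hessian is positive semidefinite and $\Phi$ is continuous at $0$, so (a) follows.

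For (b), replace $\hat h$ by $h$, at a cost of $4\|\hat h-h\|$. What remains equals
$$\int_0^1\!\!\int_0^1\nabla^2\Phi\big(v+s(\hat v-v)+th\big)[\hat v-v,h]\,ds\,dt.$$
Every argument here has coordinate sum at least $\rho$. ∎

### B.2 Proof of the Sampling Bounds

**Lemma B.2.** *Take a sample of size $n$ on $B$. Fix $i$ and $\delta\in(0,1)$, and let $\Lambda=\log(e/\delta)$. Each of the following holds with probability at least $1-\delta$.*

*(a) For all intervals $J$, $\|(\hat\nu-\nu)(B[i,J])\|\le9\,\mathcal P(B)\sqrt{\Lambda/n}$.*

*(b) Given a fixed interval $J_0$ with $\mathcal P(B[i,J_0])\le w$, all intervals $J\subseteq J_0$ satisfy*
$$\|(\hat\nu-\nu)(B[i,J])\|\le C_0\big(\sqrt{w\Lambda/n}+\Lambda/n\big),$$
*where $C_0$ is an absolute constant.*

*Proof.* We may assume $\mathcal P(B)>0$. Let $Y$ be the supremum of $\|(\hat\nu-\nu)(B[i,J])\|/\mathcal P(B)$ over left half-lines $J$.

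By symmetrization, $\mathbb EY$ is at most $2/n$ times the expected largest norm of a partial sum of $n$ unit vectors with independent random signs, ordered by $x_i$. Doob's $L^2$ inequality bounds that expectation by $2\sqrt n$. So $\mathbb EY\le4/\sqrt n$.

Changing one sample point changes $Y$ by at most $2/n$. By McDiarmid's inequality, $Y\le(4+\sqrt{2\log(1/\delta)})/\sqrt n$ with probability at least $1-\delta$. An interval is a difference of two half-lines, and $8+\sqrt{8\log(1/\delta)}\le9\sqrt\Lambda$. This proves (a).

For (b), let $p=\mathcal P(B[i,J_0])/\mathcal P(B)$, which we may assume is positive. Let $n'$ count the sample points in $B[i,J_0]$. By Bernstein's inequality, with probability at least $1-\delta/2$,
$$|n'-np|=O(\sqrt{np\Lambda}+\Lambda),\qquad\text{and hence}\qquad n'=O(np+\Lambda).$$
Given $n'$, these points are independent draws from $\mathcal P\mid B[i,J_0]$. Apply (a) to them with failure probability $\delta/2$. Since conditional mean vectors have norm at most $1$, all $J\subseteq J_0$ satisfy
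$$\frac n{\mathcal P(B)}\|(\hat\nu-\nu)(B[i,J])\|\le9\sqrt{n'\log(2e/\delta)}+|n'-np|=O(\sqrt{np\Lambda}+\Lambda).$$
Finally, $\mathcal P(B)^2p\le w$. ∎

### B.3 Proof that Deterministic Models Simulate Noise

**Lemma B.3.** *Given measurable $\eta_0,\eta_1:[0,1]\to[1/4,3/4]$ and an integer $M\ge1$, there are random $M$-realizations $f_0,f_1$ and a single finite partition of the cube into slots with the following property.*

*Let $O_\omega$ answer the first query $x$ in each slot by an independent Bernoulli$(\eta_\omega(x_1))$ draw, and repeat that answer for later queries in the slot. For any algorithm making at most $q$ queries, its transcripts on $f_\omega$ and on $O_\omega$ are within total variation distance $q(q+1)/M$.*

*Proof.* Identify $x_2=1$ with $x_2=0$. Write $x_2=l/M+(b+v)/M^2$, with $l,b\in\{0,\dots,M-1\}$ and $v\in[0,1)$. The *type* of $x$ is
$$\chi=(\lfloor M\eta_0(x_1)\rfloor,\lfloor M\eta_1(x_1)\rfloor,l),$$
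and its slot is $(\chi,b)$. For each type, draw an independent uniform permutation $\pi_\chi$ of $\{0,\dots,M-1\}$. Set
$$f_\omega(x)=\mathbb I[\pi_\chi(b)+v<M\eta_\omega(x_1)].$$
For fixed $x_1$ and $l$, the quantity $\pi_\chi(b)+v$ is uniform on $[0,M)$ as $x_2$ ranges over the block. So $f_\omega$ is always an $M$-realization.

Reveal the permutations only as needed. At the first query $x$ in a slot, draw $U$ uniformly from $[0,1)$ and let $O_\omega$ answer $\mathbb I[U<\eta_\omega(x_1)]$. Set $\pi_\chi(b)=\lfloor MU\rfloor$ if this value is unused. Otherwise, which happens with probability at most $q/M$, choose a uniform unused value.

In the first case, suppose also that $\lfloor MU\rfloor\ne\lfloor M\eta_\omega(x_1)\rfloor$, which fails with probability $1/M$. Then $f_\omega$ is constant on the whole slot and equals the answer of $O_\omega$. A union bound over the $q$ queries finishes the proof. ∎

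### B.4 Proof of Proposition 4.2

Fix an internal node, and let $a(t)=\nu(B^*[i^*,(-\infty,t]])$.

For (a), decompose each class within $B^*$, up to a null set, into convex polytopes with disjoint interiors. On a short open interval on either side of $t^*$, the hyperplane $x_{i^*}=t$ meets no vertex of these polytopes. Their sections then have constant combinatorial type, with vertices that are affine in $t$.

Barycentric subdivision expresses $a'(t)$ as a finite sum of integrals over a fixed simplex. Each integrand is the Gaussian mixture density composed with a polynomial map, multiplied by a polynomial Jacobian of constant sign. So on each side of $t^*$, $a$ agrees with a function that is analytic at $t^*$. The same holds for $G(i^*,\cdot)$, because both children have positive mass.

By uniqueness, the gap does not vanish identically on either side. It therefore vanishes at $t^*$ to a finite integer order. Let $\alpha+1$ be the largest such order over all nodes and sides. The gap is then at least $\lambda|t-t^*|^{\alpha+1}$ near $t^*$, for some $\lambda>0$. Compactness and Assumption 3.2 supply $\gamma$.

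For (b), $a(t)$ is affine on a short closed interval on each side of $t^*$. By Lemma B.1(a), $G(i^*,\cdot)$ is convex there; this is the convexity behind the boundary-point theorem of Fayyad and Irani (1992). So $G$ lies below its chord, and by uniqueness the chord decreases strictly away from $t^*$. The gap is thus at least $\lambda|t-t^*|$ near $t^*$, and we conclude as before. ∎
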